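# How Unfair is FairALM? Exact Growth Laws for the Cumulative Disparity of Lagrangian Training

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lagrangian methods for fair classification produce a sequence of classifiers that are individually unfair, and rely on the disparities to cancel. We ask how well they cancel for FairALM, whose dual step is $\eta/t$. For every finite hypothesis class and any number of feasible parity constraints, we show that the cumulative disparity after $T$ rounds is $O(\log T)$, without assuming a unique multiplier. For one constraint we find the exact growth. It is governed by the ratio of the disparities of the two classifiers in the optimal mixture:

- it is bounded for the ratio $1$ and for $13/12,\ 14/13,\ 15/14,\dots$;
- it has order $\log\log T$, for almost every $\eta$, at the eleven ratios $2/1,\ 3/2,\dots,12/11$;
- it has order $\log T$ at every other ratio.

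The leading constants are explicit and do not depend on $\eta$. Finally, a quadratic penalty in the primal step makes the cumulative disparity bounded for all ratios, and exactly one penalty weight does so.

## 1. Introduction

A model used to make decisions about people is often required to perform equally well on different groups. A common way to enforce this is to put a price on the gap between the groups, train against that price, and adjust the price according to the gap that results. FairALM, due to Lokhande, Akash, Ravi and Singh [13], is a particularly simple scheme of this kind. Over a finite hypothesis class, it plays a best response in round $t$ and then moves the price by $\eta/t$ times the observed disparity. Typically none of these best responses is fair. If they are deployed in turn, or mixed uniformly, what matters is the sum of their disparities.

**What does the existing guarantee say?** The analysis in [13] gives an $O(\log^2T/T)$-approximate saddle point of a proximal Lagrangian when $\eta=1/T$. This does not control the disparity (Observation 1 below). The reductions approach of Agarwal et al. [1] does control it, at the slower rate $O(1/\sqrt T)$. So it is natural to ask how much disparity FairALM actually accumulates, and which group bears it.

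**Some earlier lines of work.** Three are relevant.

The *first* recovers primal solutions from dual subgradient methods. Averages of best responses converge under diminishing steps [8, 12], and the standard rate is $O(1/\sqrt T)$ [14, 4]. The rate $O(1/T)$ is available if best responses are replaced by proximal steps over a convex set [16]. Closest to us, Supittayapornpong, Huang and Neely [15] reach accuracy $\epsilon$ with $O(1/\epsilon)$ best responses on polyhedral problems. They use a constant step tuned to $\epsilon$, discard a transient, and assume a unique multiplier. Their simulations suggest that uniqueness is unnecessary.

The *second* studies greedy signed harmonic sums. Bettin, Molteni and Sanna [2] showed that greedy approximation of a real number by $\sum\pm1/t$ produces blocks of the Thue–Morse sequence. Their recursion is FairALM with two classifiers of equal and opposite disparity, and boundedness in that symmetric case follows from their work.

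The *third* concerns error feedback. Sigma-delta modulation with constant input is a circle rotation [7], and a fixed leak makes it lock onto periodic patterns [5]. Herding obtains $O(1/T)$ moment matching from the perceptron cycling theorem [3, 6]. We use both viewpoints.

**Scope and contributions.** We treat all steps $\eta t^{-\alpha}$ with $0<\alpha\le1$, which includes the usual $\eta/\sqrt t$.

1. The average play converges at rate $O(\log T/T)$, and its second half at rate $O(1/T)$. Only feasibility is assumed, and the step needs no tuning (Theorem 2).
2. For one constraint, we determine the exact growth of the cumulative disparity (Theorem 4). This is the main result.
3. We identify the one quadratic penalty that always removes this growth (Theorem 5).

## 2. A Primer on the FairALM Game

**Basic notations.** Let $\mathcal H$ be a finite set of classifiers. Each $h$ has an error $e_h\in\mathbb R$ and a disparity $d_h\in\mathbb R^m$, whose coordinates are differences of group-conditional means. With two groups, demographic parity and equality of opportunity have $m=1$, and equalized odds has $m=2$. Put $L=\max_h\|d_h\|>0$. The Lagrangian used in [13] is that of the problem

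$$\mathrm{OPT}=\min_{q\in\Delta}\ \sum_h q_he_h\quad\text{subject to}\quad\sum_h q_hd_h=0,\tag{1}$$

where $\Delta$ is the simplex over $\mathcal H$. We assume throughout that (1) is feasible. By linear programming duality, $g(\lambda)=\min_h(e_h+\langle\lambda,d_h\rangle)$ attains its maximum $\mathrm{OPT}$ on a nonempty polyhedron $\Lambda^*$.

> **Algorithm 1.** *Parameters:* $\eta>0$, $\alpha\in(0,1]$, $\rho\ge0$. Set $\eta_t=\eta t^{-\alpha}$ and $\lambda_1=0$. For $t=1,2,\dots$:
>
> (Primal) $\ h_t\in\operatorname{argmin}_h\big(e_h+\langle\lambda_t,d_h\rangle+\tfrac{\rho\eta_t}{2}\|d_h\|^2\big)$, with ties broken arbitrarily.
>
> (Dual) $\ \lambda_{t+1}=\lambda_t+\eta_td_{h_t}$.

The algorithm *FairALM: Linear Classifier* of [13] is the case $m=1$, $\alpha=1$, $\rho=0$. Write $d_t=d_{h_t}$ and $e_t=e_{h_t}$. The cumulative disparity and cumulative excess error are

$$S_T=\sum_{t\le T}d_t,\qquad R_T=\sum_{t\le T}(e_t-\mathrm{OPT}).$$

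The average play has disparity $S_T/T$ and excess error $R_T/T$. Unless stated otherwise, implied constants may depend on the instance, the parameters and the run. We write $\{x\}$ for the fractional part of $x$.

**Observation 1.** Let $\alpha=1$, $\rho=0$ and $\eta=1/T$. Then $\|\lambda_t\|\le L(1+\log T)/T$ for $t\le T$. So if the most accurate classifier is unique and $T$ is large, it is played in every round, however unfair it is.

For this reason we keep $\eta$ fixed as $T$ grows.

## 3. How fair is the average play?

We begin with a bound for any number of constraints. All proofs are in the Appendix.

**Theorem 2.** *For every run of Algorithm 1 there is $\lambda^*\in\Lambda^*$ such that:*

- *$\|\lambda_t-\lambda^*\|=O(\eta_t)$;*
- *for all large $t$, $h_t$ minimizes $e_h+\langle\lambda^*,d_h\rangle$, so $R_T+\langle\lambda^*,S_T\rangle$ is eventually constant;*
- *$\|S_T-S_s\|=O(1+\log(T/s))$ for all $1\le s\le T$.*

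Thus the average play has disparity and excess error $O(\log T/T)$. For the average over $T/2<t\le T$, both are $O(1/T)$.

**Interpreting the logarithm.** Measure the multiplier in units of the current step, and put

$$y_t=\frac{\lambda_{t+1}-\lambda^*}{\eta_t},\qquad \varepsilon_t=\frac{\eta_t}{\eta_{t+1}}-1=\frac\alpha t+O(t^{-2}).$$

The dual update becomes $y_{t+1}=(1+\varepsilon_t)y_t+d_{t+1}$. Summing gives

$$\boxed{\ S_T-S_s=y_T-y_s-\sum_{t=s}^{T-1}\varepsilon_ty_t.\ }\tag{2}$$

So each decrease of the step leaves behind a little disparity, in proportion to $y_t$. The question is whether these contributions cancel.

## 4. Exact Rates from a Perturbed Rotation

From here on, $m=1$, and we assume that (1) has a unique solution which is not a single classifier. That solution mixes two classifiers $h^+$ and $h^-$, with disparities $a>0$ and $-b<0$. Complementary slackness then determines $\lambda^*$. No third classifier minimizes $e_h+\lambda^*d_h$, since it would give another optimal mixture. Exchanging the groups if necessary, we take $a\ge b$.

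By Theorem 2, $d_t\in\{a,-b\}$ for all large $t$. In particular, the last iterate never becomes fair.

**Lemma 3.** *Let $c=(1-\rho)(a-b)/2$. There is $t_0$ such that, for all $t\ge t_0$, we have $d_t\in\{a,-b\}$ and*

$$|y_t-c|\le\frac{a+b}2,\qquad y_{t+1}\equiv y_t+a+\varepsilon_ty_t\pmod{a+b}.$$

Hence $y_t$ follows a circle rotation with a small perturbation. The perturbation is not summable, and its long-run effect depends on the arithmetic of $a/b$.

**Theorem 4.** *Let $\rho=0$. If $a/b$ is rational, write $a=\gamma A$ and $b=\gamma B$ with $A,B$ coprime positive integers, and put $D=A-B$.*

**(a)** *If $a/b$ is irrational, then*
$$S_T=-\Big(\frac{a-b}{2}+o(1)\Big)\,\alpha\log T.$$

**(b)** *If $D\ge2$, then*
$$S_T=-\frac{\gamma\,\alpha\log T}{\log\frac{D+1}{D-1}}+O(1).$$

**(c)** *If $D=1$, $B\le11$ and $\lambda^*\ne0$, then for Lebesgue-almost every $\eta>0$,*
$$S_T=-\frac{\gamma\log\log T}{\log(1+1/\alpha)}+O(1).$$
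*The corresponding upper bound on $|S_T|$ holds for every $\eta$ and every $\lambda^*$.*

**(d)** *If $D=0$, or if $D=1$ and $B\ge12$, then $S_T=O(1)$.*

The condition $\lambda^*\neq0$ just says that $h^+$ and $h^-$ have different errors. Parts (a) and (b) show that the logarithm in Theorem 2 is necessary, and that tuning $\eta$ cannot reduce its coefficient. Whenever the disparity accumulates, it has the sign of the *less* unfair of the two classifiers. The excess error obeys the same law, since $R_T=-\lambda^*S_T+O(1)$.

**Why eleven?** At the ratio $(k+1)/k$, the algorithm repeats a palindrome of length $2k+1$ whose disparities sum to zero. Disparity accumulates only when a repetition is cut short. The symmetry of the palindrome cancels the first-order drift of the multiplier, so two smaller effects compete. In units of $\gamma(\eta_t-\eta_{t+1})$, swapping two adjacent plays pushes the multiplier up by $2k+1$. All future repetitions together pull it down by $k(k+1)/6$. The multiplier escapes, and eventually cuts another repetition short, when

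$$2k+1>\frac{k(k+1)}{6}.$$

This holds exactly for $k\le11$.

## 5. Can we remove the drift by augmenting the primal step?

Maximizing the proximal Lagrangian over $\lambda$ produces a quadratic term in the disparity. This term appears in the appendix of [13], but neither algorithm there retains it. Our parameter $\rho$ puts it back, and $\rho=1$ is the classical method of multipliers [9].

**Theorem 5.** *In the setting of Section 4:*

**(a)** *If $\rho=1$ or $a=b$, then $|S_T-S_s|\le C_\alpha(a+b)$ for all $T\ge s\ge t_0$. Here $t_0$ is from Lemma 3, and $C_\alpha$ depends only on $\alpha$.*

**(b)** *If $a/b$ is irrational, then for every $\rho\ge0$,*
$$S_T=-\Big((1-\rho)\frac{a-b}{2}+o(1)\Big)\,\alpha\log T.$$

So $\rho=1$ is the only weight that keeps the cumulative disparity bounded on all instances. The bound is uniform in $a/b$ and needs no Diophantine condition. The resulting rate $O(1/T)$ is optimal for the average play, because eventually $|S_T-S_{T-1}|\ge b$.

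## 6. Examples

**Setup.** Take $\alpha=1$ and two classifiers with different errors. The entries below are values of $S_T$, up to $O(1)$, given by Theorems 4 and 5.

| $a$ | $b$ | FairALM ($\rho=0$) | Augmented ($\rho=1$) |
|---|---|---|---|
| 0.12 | 0.12 | bounded | bounded |
| 0.13 | 0.12 | bounded | bounded |
| 0.12 | 0.11 | $-0.01\log_2\log T$ (a.e. $\eta$) | bounded |
| 0.13 | 0.11 | $-0.01\log_3T$ | bounded |
| 0.12 | 0.03 | $-0.03\log_2T$ | bounded |

**Limitations.** Our results describe each fixed instance as $T\to\infty$, whereas the bound in [1] is uniform over instances. The transient can be long, since $\|\lambda_t\|\le\eta L(1+\log t)$ when $\alpha=1$. We treat equality constraints and exact best responses. The primal step with $\rho=1$ is easy when $\mathcal H$ is an explicit list, but it is no longer a cost-sensitive classification problem.

## 7. Conclusion

With $\eta$ fixed, the average play of FairALM becomes fair and optimal at rate $O(\log T/T)$ on every feasible finite instance. For one constraint, the logarithm is a systematic bias caused by shrinking the dual step. It falls to $\log\log T$ at eleven ratios, and disappears at the ratio $1$ and at $(k+1)/k$ for $k\ge12$. Restoring the classical quadratic penalty removes it at every ratio.

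## 8. Appendix

### 8.1 Proof of Theorem 2

We first need the perceptron cycling theorem with variable steps and some slack. The induction on dimension follows the idea of [3].

**Lemma 6.** *Let $\mathcal D\subset\mathbb R^m$ be finite and let $c_0\ge0$. There is $K$ with the following property. If*

$$p_{i+1}=p_i+\tau_iv_i,\qquad v_i\in\mathcal D,\qquad\tau_i\in[\tfrac12,1],\qquad\langle p_i,v_i\rangle\le c_0$$

*for $0\le i<N$, then $\|p_N\|^2\le\|p_0\|^2+K$.*

*Proof.* We induct on $\dim\operatorname{span}\mathcal D$, the case $0$ being trivial. The component of $p_i$ orthogonal to $\mathcal D$ is constant, so we may assume that $\mathcal D$ spans the space. Let $K'$ work for all subsets of $\mathcal D$ that span a proper subspace. Put $\ell=\max_{v\in\mathcal D}\|v\|$ and $M=2K'+2c_0+2\ell^2$. One step raises $\|p\|^2$ by at most $2c_0+\ell^2$.

Cut the sequence into consecutive segments, ending each as soon as its vectors $v_i$ span the space. A final run with proper span may remain. Consider one complete segment.

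Suppose some step in it has $\langle p_i,v_i\rangle<-M$. That step changes $\|p\|^2$ by at most $-M+\ell^2$. The rest of the segment consists of at most two runs with proper span and one further step. By the choice of $M$, the segment does not increase $\|p\|$.

Otherwise $|\langle p_i,v_i\rangle|\le M$ throughout the segment. Let $V$ be the span of the vectors used so far in it. We claim that the projection $P_Vp$ is bounded in terms of $\mathcal D$ and $c_0$. This is true initially, when $V=0$. When a vector $v\notin V$ is about to be used, the bounds on $P_Vp$ and $\langle p,v\rangle$ bound $P_{V+\mathbb Rv}\,p$. The bound is uniform because there are finitely many pairs $(V,v)$. If $V+\mathbb Rv$ is proper, the induction hypothesis keeps this projection bounded until the next enlargement. Hence the segment ends with $\|p\|\le K''$, for a constant $K''$.

Thus $K=(K'')^2+K'$ works. ∎

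We prove Theorem 2 in three steps: the multiplier approaches $\Lambda^*$, it settles at one point, and (2) bounds the disparity.

**1. Distance to $\Lambda^*$.** This is a standard drift argument, as in [15]. Hoffman's theorem [10] states that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Since $\Lambda^*=\{\lambda:e_h+\langle\lambda,d_h\rangle\ge\mathrm{OPT}\ \forall h\}$, there is $\kappa>0$ with $\mathrm{OPT}-g(\lambda)\ge\kappa\operatorname{dist}(\lambda,\Lambda^*)$.

Put $r_t=\operatorname{dist}(\lambda_t,\Lambda^*)$. The primal step gives $e_t+\langle\lambda_t,d_t\rangle\le g(\lambda_t)+\rho\eta_tL^2/2$. So for every $\bar\lambda\in\Lambda^*$,

$$\langle\lambda_t-\bar\lambda,d_t\rangle\le-\kappa r_t+\rho\eta_tL^2/2.\tag{3}$$

With $G=(1+\rho)L^2$, it follows that $r_{t+1}^2\le r_t^2-2\kappa\eta_tr_t+G\eta_t^2$. There are two cases.

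- If $r_t\ge G\eta_t/\kappa$, then $r_{t+1}^2\le r_t(r_t-\kappa\eta_t)$, so $r_{t+1}\le r_t-\kappa\eta_t/2$.
- Otherwise $r_{t+1}\le C\eta_t$, where $C=G/\kappa+L$.

The second case occurs infinitely often, since $\sum\eta_t=\infty$. For large $t$ we have $C(\eta_{t-1}-\eta_t)\le\kappa\eta_t/2$, so $r_t\le C\eta_{t-1}$ implies $r_{t+1}\le C\eta_t$. Hence $r_t=O(\eta_t)$.

**2. Convergence to one point.** Fix $t$, and let $\bar\lambda\in\Lambda^*$ be nearest to $\lambda_t$. By (3), Lemma 6 applies to $p_s=(\lambda_s-\bar\lambda)/\eta_t$ for $t\le s\le2t$, with $\tau_s=\eta_s/\eta_t$ and $c_0=\rho L^2/2$. Since $p_t=O(1)$, we get $\|\lambda_s-\lambda_t\|=O(\eta_t)$ on this range. Summing over the ranges $[2^it,2^{i+1}t]$ shows that $\lambda_t$ converges to some $\lambda^*\in\Lambda^*$, with $\|\lambda_t-\lambda^*\|=O(\eta_t)$.

**3. The primal bounds.** Since $\mathcal H$ is finite, $\lambda_t\to\lambda^*$ and $\eta_t\to0$, eventually $e_t+\langle\lambda^*,d_t\rangle=\mathrm{OPT}$. Step 2 gives $y_t=O(1)$, so (2) proves the last assertion. ∎

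### 8.2 Proof of Lemma 3 and the logarithmic laws

**Proof of Lemma 3.** Let $x_t=(\lambda_t-\lambda^*)/\eta_t$, so that $y_t=x_t+d_t$ and $x_{t+1}=y_t+O(1/t)$. Put $\vartheta=-\rho(a-b)/2$. Comparing the primal objectives of $h^+$ and $h^-$ shows that, for large $t$, we have $d_t=a$ if $x_t<\vartheta$ and $d_t=-b$ if $x_t>\vartheta$.

The interval in the lemma is $I=[\vartheta-b,\vartheta+a]$. If $x_t$ is within distance $b$ of $I$, this rule gives $y_t\in I$. So for large $t$, $y_t\in I$ implies $y_{t+1}\in I$.

Both classifiers are played infinitely often, because $S_T=o(T)$. At a late time with $d_t=a$ and $d_{t+1}=-b$, we have $\vartheta-o(1)\le y_t\le\vartheta+a$. This starts the induction. The congruence holds because $-b\equiv a\pmod{a+b}$. ∎

We will use the normalized variables

$$z_t=\frac{y_t-c}{a+b}\in[-\tfrac12,\tfrac12],\qquad\omega=\frac a{a+b}.$$

**Proof of Theorems 4(a) and 5(b).** Here $\omega$ is irrational. For an integer $j\ne0$, Lemma 3 gives $e^{2\pi ijz_{t+1}}=e^{2\pi ij\omega}e^{2\pi ijz_t}+o(1)$. Summing gives $\sum_{t\le T}e^{2\pi ijz_t}=o(T)$. By Weyl's criterion [11], $z_t$ is equidistributed modulo $1$. So the averages of $y_t$ tend to $c$. Partial summation in (2) gives $S_T=-(c+o(1))\alpha\log T$. ∎

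**Proof of Theorem 4(b).** Put $n=A+B$ and $\phi_t=(y_t-S_t+S_{t_0})/\gamma$ for $t\ge t_0$. Then

$$\phi_t\equiv y_t/\gamma\pmod 1,\qquad\phi_{t+1}-\phi_t=\varepsilon_ty_t/\gamma,\qquad S_t=-\gamma\phi_t+O(1).$$

The $n$ numbers $y_{t+j}/\gamma$, $0\le j<n$, lie in $[-B,A]$. Since $\gcd(A,n)=1$, Lemma 3 shows that, modulo $n$ and up to $O(1/t)$, they are a permutation of

$$\{\phi_t\}+i,\qquad i=-B,\dots,A-1.\tag{4}$$

Call $t$ *good* if $\operatorname{dist}(\phi_t,\mathbb Z)>C/t$, for a large constant $C$. At a good time no wrapping modulo $n$ is possible, so

$$\phi_{t+n}-\phi_t=\frac{n\alpha}t\Big(\{\phi_t\}+\frac{D-1}2\Big)+O(t^{-2}).$$

At any other time, the $n$ numbers are, up to $O(1/t)$, the integers $-B+1,\dots,A-1$ together with one of $-B$ and $A$. Their mean is then $(D\pm1)/2+O(1/t)$. Since $D\ge2$, the increment $\phi_{t+n}-\phi_t$ is positive and of order $1/t$ at all large times.

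Now restrict $t$ to one residue class modulo $n$. On $[N,2N)$, $\phi_t$ rises by $O(1)$ in steps of order $1/N$. So only $O(1)$ times in this range fail to be good. Define

$$\Gamma(\phi)=\int_0^\phi\frac{ds}{\{s\}+(D-1)/2}=\phi\log\frac{D+1}{D-1}+O(1).$$

If $C$ is large enough, no integer separates $\phi_t$ from $\phi_{t+n}$ at a good time. So $\Gamma(\phi_{t+n})-\Gamma(\phi_t)-n\alpha/t$ is $O(t^{-2})$ at good times, and it is $O(1/t)$ at the others. Both kinds of error are summable. Hence $\Gamma(\phi_T)=\alpha\log T+O(1)$, which is the claim. ∎

### 8.3 Proof of Theorem 4 when $D=1$

Let $B=k$, $A=k+1$ and $n=2k+1$. Put

$$w_t=t^{-\alpha},\qquad\delta_t=\alpha t^{-\alpha-1},\qquad\beta=\frac{k(k+1)}6,\qquad u_t=\frac{\lambda_t-\lambda^*}{\eta\gamma}.$$

We call $d_t/\gamma$ the *letter* played at time $t$. For large $t$,

$$u_{t+1}=\begin{cases}u_t+(k+1)w_t,&u_t<0,\\ u_t-kw_t,&u_t>0,\end{cases}\tag{5}$$

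with either move allowed at $u_t=0$. This recursion does not involve $\eta$. We write $f\simeq f'$ for $f=f'(1+O(1/t))$, where $t$ is the time argument.

We **outline** the proof as follows.

1. We split the play into three kinds of blocks, of which only one changes $S_T$.
2. We find a conserved quantity, which settles $k\ge12$.
3. For $k\le11$, we compute the waiting time between changes of $S_T$.
4. We show that unusually long waits are rare.

**1. Blocks.** Let $W=(W_0,\dots,W_{n-1})=(-k,k+1,-k,\dots,k+1,-k)$, so that $W_j=\frac12-(-1)^j\frac n2$. This word is a palindrome with sum zero, and

$$\sum_jW_j(j-k)^2=\frac{nk(k+1)}6-\frac{nk(k+1)}2=-2n\beta.$$

Its first $n-2$ letters sum to $-1$. Define

$$F(t)=-\sum_{j<n}W_jw_{t+j},\qquad E(t)=\sum_{i\ge0}F(t+in),\qquad\Theta(t)=-\sum_{j<n-2}W_jw_{t+j}.$$

Taylor expansion, centered at $t+k$ in the case of $F$, gives

$$F(t)\simeq n\beta\alpha(\alpha+1)t^{-\alpha-2},\quad E(t)\simeq\beta\delta_t,\quad\Theta(t)\simeq w_t,\quad\Theta(t-n)-\Theta(t)\simeq n\delta_t.$$

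Fix $C\ge2n$, and suppose that $t$ is large and

$$-C\delta_t\le u_t\le\Theta(t)+C\delta_t.\tag{6}$$

Then $u_t/w_t$ is within $o(1)$ of $[0,1]$. For $j\le n$, the number $u_{t+j}/w_t$ equals $u_t/w_t$ plus the sum of the intervening letters, up to $o(1)$. The partial sums of $W$ before positions $0,\dots,n-1$ are

$$0,\ -k,\ 1,\ 1-k,\ \dots,\ -1,\ k.$$

So the sign in (5) is in doubt only at positions $0$ and $n-2$. Consequently, one of the following blocks is played. At $u_t=0$, the tie-breaking rule chooses between the first two.

| Block | Condition | Letters | Value of $u$ at its end |
|---|---|---|---|
| kick | $u_t\le0$ | $W$ with the first two swapped | $u_t-F(t)+n(w_t-w_{t+1})$ |
| plain | $0\le u_t<\Theta(t)$ | $W$ | $u_t-F(t)$ |
| slip | $u_t\ge\Theta(t)$ | the first $n-2$ of $W$ | $u_t-\Theta(t)$ |

In each case (6) holds again at the end of the block, where the next block starts.

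For some $C$, (6) holds at arbitrarily large times. Indeed, (4) is valid for $D=1$ too. Its term $i=0$ gives a time $s$, among any $n$ consecutive late times, with $y_s/\gamma$ within $O(1/s)$ of $[0,1]$. Since $u_{s+1}=w_sy_s/\gamma$, (6) holds at $s+1$.

So the play eventually splits into blocks. Kicks and plain blocks have letter sum $0$, and slips have letter sum $-1$. Therefore

$$\boxed{\ S_T=-\gamma\cdot\#\{\text{slips up to time }T\}+O(1).\ }\tag{7}$$

A slip cannot directly follow a kick or a slip, since these end with $u=O(\delta_t)$. Consecutive kicks cannot continue forever, since each raises $u_t/\delta_t$ by $n-o(1)$. So a plain block occurs. We discard it and everything before it. By induction using the table, all remaining blocks start with

$$-F(t-n)\le u_t\le\Theta(t-n).$$

In particular, a kick starts with $u_t=O(\delta_t/t)$ and ends with $u\simeq n\delta_t$. A slip ends with $0\le u\le(n+o(1))\delta_t$.

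**2. A conserved quantity.** At block boundaries, put $U_t=u_t-E(t)$. Plain blocks preserve $U$. A kick can start only when $U<0$, and a slip only when $U>0$.

The number $n-\beta=(6+11k-k^2)/6$ is positive for $k\le11$ and negative for $k\ge12$. By Step 1,

$$U_t\simeq(n-\beta)\delta_t\quad\text{after a kick},\tag{8}$$

$$-(\beta+o(1))\delta_t\le U_t\le(n-\beta+o(1))\delta_t\quad\text{after a slip}.\tag{9}$$

If $k\ge12$, then $U$ is negative after every kick and every slip. So there is at most one slip, and (7) gives $S_T=O(1)$. This proves (d) for $D=1$. The case $D=0$ is contained in Theorem 5(a).

**3. Waiting times for $k\le11$.** Suppose a block boundary has value $U$.

- If $U=0$, all later blocks are plain.
- If $U>0$, plain blocks continue until the first boundary $s$ with $\Theta(s)-E(s)\le U$, where a slip starts. If at least one plain block intervened, then $U\simeq w_s$.
- If $U<0$, plain blocks continue until a kick starts at some time $s$. This must happen because $E\to0$. We then have $U\simeq-\beta\delta_s$. By (8), the kick replaces $U$ by a positive number of order $|U|$, and the previous case applies.

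Let $t_1<t_2<\cdots$ be the times at which slips end, and put $\sigma=1+1/\alpha$. Every slip is preceded by a plain block. So the three cases and (9) give

$$t_{j+1}\asymp|U_{t_j}|^{-1/\alpha},\qquad t_{j+1}\ge c_1t_j^\sigma.\tag{10}$$

At large times the constants here depend only on $k$ and $\alpha$. If there are infinitely many slips, we may begin the list at a large $t_1$, and then $\log t_j\ge c_2\sigma^j$ with $c_2>0$. With (7), this proves the upper bound in (c).

**4. Long waits are rare.** Let $\lambda^*\ne0$. For a fixed $t$ and fixed plays $h_1,\dots,h_{t-1}$,

$$u_t=\gamma^{-1}\Big(\sum_{s<t}w_sd_s-\lambda^*/\eta\Big).$$

This is a smooth function of $\eta$ with nonzero derivative, and there are countably many such histories. So for each $t$ we may exclude a null set of values of $u_t$, at the cost of a null set of $\eta$. We first exclude $u_t=0$ and $u_t=E(t)$. Then there are no late ties, and there are infinitely many slips.

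Fix a large $t_1$. Run (5) from $u_{t_1}=v\in[0,2n\delta_{t_1}]$, omitting the countably many $v$ that lead to an excluded value. Define

$$N_j(t)=\sup_{U\in\mathbb R}\#\{v:\ t_j=t,\ U_t=U\},\qquad M_j=\sum_tN_j(t)\delta_t.$$

Then $M_1=\delta_{t_1}\le1$.

We claim that $t_{j+1}$ and $U_{t_{j+1}}$ determine $U_{t_j}$ up to $O(1)$ choices. They determine the value $U'$ at the start of that last slip. By Step 3, either $U_{t_j}=U'$, or exactly one kick intervened. If the kick started at time $s$, then $U_{t_j}=U'-n(w_s-w_{s+1})$. Moreover, (8) forces

$$s=\big(\alpha(n-\beta)/U'\big)^{1/(1+\alpha)}+O(1).$$

This proves the claim. Together with (10), it gives

$$N_{j+1}(t')\le C_1\sum_{t:\ c_1t^\sigma\le t'}N_j(t).$$

Because $\alpha\sigma=\alpha+1$, we have $\sum_{t'\ge c_1t^\sigma}\delta_{t'}=O(\delta_t)$. Hence $M_{j+1}\le C_2M_j$ for some $C_2\ge1$, and $M_j\le C_2^{\,j}$.

On each set of $v$ sharing the same letters up to time $t$, the map $v\mapsto U_t$ is a translation. So for every $\epsilon>0$,

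$$\operatorname{Leb}\{v:\ |U_{t_j}|\le\epsilon\,\delta_{t_j}\}\le\sum_t2\epsilon\,\delta_tN_j(t)\le2\epsilon\,C_2^{\,j}.$$

Take $\epsilon=(2C_2)^{-j}$. By the Borel–Cantelli lemma, almost every $v$ satisfies $|U_{t_j}|>(2C_2)^{-j}\delta_{t_j}$ for all large $j$. Then (10) gives $\log t_{j+1}\le\sigma\log t_j+O(j)$, so $\log t_j=O(\sigma^j)$.

Combined with Step 3, this yields $\log t_j\asymp\sigma^j$. The number of slips up to time $T$ is therefore $\log\log T/\log\sigma+O(1)$, and (7) proves (c). ∎

### 8.4 Proof of Theorem 5(a)

In this section, implied constants depend only on $\alpha$, and all times are at least $t_0$. Here $c=0$, so Lemma 3 reads

$$z_{t+1}\equiv z_t+\omega+\varepsilon_tz_t\pmod1,\qquad|z_t|\le\tfrac12.$$

By (2), it suffices to show that $Z(J)=\sum_{t\in J}\varepsilon_tz_t$ is $O(1)$ for every finite interval $J$. We will use $\varepsilon_t\asymp1/t$ and $\varepsilon_{t+1}^{-1}-\varepsilon_t^{-1}=O(1)$.

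Let $P/Q$ be a continued-fraction convergent of $\omega$, and let $Q'$ be the next denominator. Put $Q'=\infty$ if $\omega=P/Q$. Then $\xi=\omega-P/Q$ satisfies $|\xi|\le1/(QQ')$. We will prove

$$\boxed{\ Z(J)=O\Big(\frac1Q+\frac{\log(2Q')}{Q'}\Big)\quad\text{for }J\subset[Q^2,Q'^2),\ }\tag{11}$$

where the second term is $0$ if $Q'=\infty$. These ranges cover $[1,\infty)$, and the denominators at least double every two steps. So summing (11) over the convergents proves the theorem.

We first estimate one block, in the manner of the Denjoy–Koksma inequality. We then treat late times with blocks of length $Q'$, and early times with a trapping argument.

**1. One block.** Put $\zeta=\max_{j\le Q}|Z([t,t+j))|$. For $0\le j<Q$, the point $z_{t+j}$ differs modulo $1$ from $z_t+jP/Q$ by at most $\nu=1/Q'+\zeta$. The latter points are equally spaced. By Hermite's identity, their representatives in $[-\frac12,\frac12)$ sum to

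$$\{Q(z_t+\tfrac12)\}-\tfrac12.\tag{12}$$

At most $O(1+Q\nu)$ of them lie within $\nu$ of $\frac12$ modulo $1$, and the others move by at most $\nu$. So $\sum_{j<Q}z_{t+j}=O(1+Q\zeta)$. Partial summation with the weights $\varepsilon_{t+j}^{-1}$ gives

$$Z([t,t+Q))=\varepsilon_{t+Q-1}\Big(\sum_{j<Q}z_{t+j}+O(Q\zeta)\Big)=O\Big(\frac{1+Q\zeta}t\Big).\tag{13}$$

This holds for every convergent. Trivially $\zeta=O(Q/t)$. Splitting an interval into blocks of length $Q$ and a remainder therefore gives

$$Z([s,s'))=O\Big(\frac Qs+\frac{\log(s'/s)}Q\Big)\qquad\text{for }Q^2\le s\le s'.\tag{14}$$

**2. Late times.** Suppose $Q'<\infty$ and $J\subset[t_*,Q'^2)$, where $t_*=\max(Q^2,Q')$. For a block of length $Q'$ starting at $t\ge t_*$, (14) bounds all partial sums of $Z$ by

$$O\Big(\frac{Q+Q'/Q}{t}\Big)=O\Big(\frac{t_*}{Qt}\Big).$$

By (13) for the next convergent, the whole block contributes $O\big(1/t+Q't_*/(Qt^2)\big)$. Summing over blocks spaced $Q'$ apart gives $O(\log(2Q')/Q'+1/Q)$. The incomplete last block contributes $O(1/Q)$.

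**3. Early times.** Let $J\subset[MQ^2,Q'/M]$ have left endpoint $s$, where $M$ is a large constant to be chosen. Define

$$\theta_t=Q(z_s+\tfrac12)+Q\xi(t-s)+QZ([s,t)).$$

Then $\theta_t\equiv Q(z_t+\frac12)\pmod 1$. For $t\in J$ we have $Q\nu=O(1/M)$ and $Q^2|\xi|\le Q/(Mt)$. So (13) gives $\theta_{t+Q}-\theta_t=O(1/M)$.

Suppose also that $\{\theta_t\}\in[\frac18,\frac78]$. Then the equally spaced points of Step 1 are at distance at least $1/(8Q)$ from $\frac12$ modulo $1$. For large $M$ this exceeds $\nu$, so none of them wraps around. By (12) and (13),

$$\theta_{t+Q}-\theta_t=Q\varepsilon_{t+Q-1}\big(\{\theta_t\}-\tfrac12+O(1/M)\big).$$

Fix $M$ so that the last error term, and every increment $\theta_{t+Q}-\theta_t$, is less than $\frac18$ in absolute value. Along $t\equiv s\pmod Q$, the sequence $\theta_t$ then decreases whenever $\{\theta_t\}\in[\frac18,\frac38]$ and increases whenever $\{\theta_t\}\in[\frac58,\frac78]$. It can neither cross $\mathbb Z+\frac38$ upward nor cross $\mathbb Z+\frac58$ downward.

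Hence $|\theta_t-\theta_s|\le1$ at these times. Since $Q|\xi|(t-s)\le1$, we get $|Z([s,t))|\le2/Q$. The incomplete last block contributes $O(1/Q)$.

**4. The remaining times.** What is left of $[Q^2,Q'^2)$ lies in $[Q^2,MQ^2]$ and $[Q'/M,Q']$. On each of these pieces, (14) gives $O(1/Q)$. This proves (11), and with it the theorem. ∎
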